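# A Reflection Proof of the Kernel-Correlation Bound for Two-Layer SGD at Bounded Effective Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A question of Feldman, Kamath, and Srebro concerns the classes that Gaussian-initialized logistic SGD can learn under all input distributions. Consider the bias-free two-layer ReLU network on $\{-1,1\}^n$ with width $m$, step size $\eta$, and $T$ steps, at effective time $B=\eta mT\le12$. Mausberg bounded its advantage over random guessing in terms of $A_D(h)$, the correlation of the labels with the Gaussian ReLU features. We give a shorter proof with smaller constants: in this setting the expected error is at least
$$\tfrac12-6BA_D(h)-6B/\sqrt T-2500\,n/m .$$
We train the network twice on the same samples, from output vectors that are reflections of each other through a suitable point. Apart from rare events, one of the two runs misclassifies the test point. The proof needs no linearized or population process, no density or small-ball estimate for trained iterates, and no tail bound beyond the inequalities of Markov and Chebyshev. We also recover the margin, VC, and dimension bounds for classes learned under every marginal, again for $B\le12$ and for sufficiently large $m/n$ and $T$.

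**Keywords:** Stochastic gradient descent; kernel correlation; reflection; operator angle; dimension complexity.

## 1. Introduction

Suppose that single-example logistic SGD on a Gaussian-initialized ReLU network learns a class whatever the input distribution. Feldman et al. (2026) ask whether the class must then be linearly representable in dimension at most a constant times the product of the parameter count and the step count. Mausberg (2026) treats two layers without biases at effective time $B=\eta mT\le12$. The main theorem of that paper states that, if $m\ge576n$ and $T\ge2B$, the expected error on any target $h$ under any marginal $D$ satisfies
$$\mathcal E(h,D)\ge\tfrac12-\Delta-9BA_D(h),\tag{1}$$
where $A_D(h)$ is the label correlation defined in Section 2 and
$$\Delta=\tfrac12\min\{1,2^{n+1}e^{-m/16384}\}+e^{-m/2}+\frac{13056\,n}{m}+\frac{27B}{\sqrt T}.$$
The margin and dimension bounds at bounded effective time are derived from (1).

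We give a simpler proof of (1). Theorem 1 replaces $9$ by $6$ and $\Delta$ by a smaller quantity, and it assumes only $B\le12$.

The original proof, which is the only earlier one we know, passes through three auxiliary processes: SGD on frozen features, its population version, and a population version with the labels deleted. The last has a symmetric score. Transferring its error of $1/2$ back to the network takes a martingale estimate, a density bound for the iterate at time $\lceil T/2\rceil$, a small-ball estimate, and a layer-cake integration.

Two observations remove all of these steps. First, the network can be compared with *itself*. Fix the initial hidden layer and the samples, and train from two output vectors. The sum of the two output vectors obeys a linear recurrence, up to a small error. Its forcing term is the sequence of labeled features, which does not depend on either starting vector. We can therefore choose the initial sum after seeing the samples, large enough to outweigh the forcing and directed against the test label.

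Second, the recurrence cannot turn this initial sum through a right angle. A step $I-H$ with $0\preceq H\preceq\omega I$ can move a unit vector by $\omega$, but turns it by at most about $\omega/2$. Over the whole run the movement bounds add up to $27/16$, which exceeds $1$. The original argument uses these bounds on the second half of the run only, and so has to control the law of the midpoint. The angles add up to less than $7/8$. We can thus work from time zero, where the law is exactly Gaussian.

### 1.1. Related work

**The original argument.** Several ingredients below come from Mausberg (2026): the rescaling of the output layer, the Lipschitz bound on feature movement, the splitting of the logistic derivative into a label term and an odd term, and the second-moment identity that produces $A_D(h)$. So does the idea of combining the sign symmetry of the output layer with monotonicity along the test feature. The use of induction for the movement bound, and of secant slopes in place of Jacobians, is mentioned in Section 6 of that paper. Our contribution is the pairing of two actual runs and the use of angles over the full horizon.

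**Classical tools.** Bounding the angle of a product of positive operators by the sum of their angles goes back to Gustafson (1968) and Krein (1969). We prove the case we need. Pairing a random input with its reflection is the antithetic device of Hammersley and Morton (1956), and Hardt et al. (2016) compare two SGD runs through nonexpansive updates. Small feature movement is the theme of lazy training (Chizat et al., 2019). Our dimension bound uses random Fourier features (Rahimi and Recht, 2007), which on the cube means sampling parities, as in Bruck and Smolensky (1992).

**Other training regimes.** Abbe et al. (2022) show that noisy gradient descent needs an initial alignment between neurons and target. Chen et al. (2026) answer the question of Feldman et al. negatively with networks of growing depth. Barzilai (2026) obtains a separation for two layers with a different, two-stage algorithm. None of these results is used here.

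## 2. The process and the results

Let $X_n=\{-1,1\}^n$. Fix integers $n,m,T\ge1$ and a step size $\eta>0$, and put $B=\eta mT$. The entries of $W_0\in\mathbb R^{m\times n}$ are $N(0,1/n)$, those of $a_0\in\mathbb R^m$ are $N(0,1/m)$, and all are independent. The score at time $t$ is $f_t(z)=a_t^\top\operatorname{ReLU}(W_tz)$.

Given a target $h:X_n\to\{-1,1\}$ and a marginal $D$, draw $x_0,\dots,x_{T-1}$ and a test point $x$ from $D$, independently of each other and of the initialization. With $y_t=h(x_t)$ and $g_t=y_t/(1+\exp(y_tf_t(x_t)))$, the updates are
$$a_{t+1}=a_t+\eta g_t\operatorname{ReLU}(W_tx_t),\qquad W_{t+1}=W_t+\eta g_t\big(a_t\odot\mathbf 1\{W_tx_t>0\}\big)x_t^\top.\tag{2}$$
Let $F$ be the average of $f_t$ over $I_T=\{\lceil T/2\rceil,\dots,T\}$. The risk is $\mathcal E(h,D)=\Pr[\operatorname{sign}F(x)\ne h(x)]$, where the probability covers all the randomness and $\operatorname{sign}0=1$.

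In $\mathcal K=L^2(N(0,I_n/n))$, define $\Phi(z)(w)=\operatorname{ReLU}(\langle w,z\rangle)$, so that $\|\Phi(z)\|^2=1/2$ on the cube. The label correlation is
$$A_D(h)=\|\mathbb E_{z\sim D}\,h(z)\Phi(z)\|_{\mathcal K}.$$

**Theorem 1 (Risk bound)** *Suppose $0<B\le12$, and put $\Delta_0=6B/\sqrt T+2500\,n/m$. For every target $h$ and marginal $D$,*
$$\mathcal E(h,D)\ \ge\ \Pr[h(x)F(x)<0]\ \ge\ \tfrac12-\Delta_0-6BA_D(h).\tag{3}$$

Since $\Delta_0\le\Delta$, this contains (1), which is Theorem 1 of Mausberg (2026). As there, the bound holds for any rule for breaking ties.

The dimension complexity $\operatorname{dc}(\mathcal H)$ is the least $d$ for which some map $\phi:X_n\to\mathbb R^d$ and vectors $w_h$ satisfy $h(z)\langle w_h,\phi(z)\rangle>0$ for all $h\in\mathcal H$ and $z\in X_n$.

**Theorem 2 (Margin and dimension)** *Let $0\le\varepsilon<1/2$ and $\theta=1/2-\varepsilon$. Suppose $0<B\le12$ and $\Delta_0\le\theta/2$, and put $c=\theta/(12B)$. Let $\mathcal H$ be a nonempty class with $\mathcal E(h,D)\le\varepsilon$ for all $h\in\mathcal H$ and all $D$. Then $A_D(h)\ge c$ for all these pairs, and each $h\in\mathcal H$ has a unit vector $u_h\in\mathcal K$ with $h(z)\langle u_h,\Phi(z)\rangle\ge c$ on $X_n$. Moreover,*
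$$\operatorname{VC}(\mathcal H)\le72B^2/\theta^2,\qquad\operatorname{dc}(\mathcal H)\le(12B/\theta)^4(n+1).$$
*The dimension bound is witnessed by a list of parities that depends only on $n$ and $c$.*

The condition $\Delta_0\le\theta/2$ holds whenever $m\ge10^4n/\theta$ and $T\ge(24B/\theta)^2$. Theorem 2 gives the margin, VC, and dimension bounds of Mausberg (2026, Theorem 3) with better constants, and its feature map does not depend on the class.

## 3. Proof outline

Condition on everything except the output initialization, and rescale so that $b_0=\sqrt m\,a_0$ is standard Gaussian. Let $v_t$ be the normalized initial feature vector of $x_t$, and let $\gamma=\eta m$. For two runs started at $b_0$ and $b_0'$, the sum $d_t=b_t+b_t'$ satisfies
$$d_{t+1}=(I-H_t)d_t+\gamma y_tv_t+\xi_t.$$
Here $H_t$ is small and positive semidefinite, and $\xi_t$ accounts for the movement of the hidden layer.

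Let $u$ be the unit vector along the test feature, signed by the test label. By the angle bound, the homogeneous part of the recurrence keeps more than a tenth of $u$ in the direction $u$. The remaining terms contribute at most a number $R$ that does not depend on $b_0$ or $b_0'$. Hence, if $b_0+b_0'=-10Ru$, the two tail scores add up to a number of the wrong sign, and one of the runs errs.

A set that contains at most one point of each such pair has Gaussian measure at most $1/2+2R$. A second-moment computation gives $\mathbb ER\le3B(A_D(h)+T^{-1/2})+O(n/m)$, and (3) follows. Appendix A bounds the feature norms and their movement, Appendix B carries out the pairing, and Appendix C takes the expectation.

## 4. Scope

The restriction to bounded effective time remains. The argument needs the accumulated angle to stay below $\pi/2$, so it gives nothing when $B$ grows without bound.

Mausberg's two-point obstruction also remains. A nonconstant target has $A_D(h)\le1/\sqrt n$ for a marginal on two adjacent points (Mausberg, 2026, proof of Corollary 4). The hypotheses of Theorem 2 therefore allow nonconstant targets only when $n\le(12B/\theta)^2$.

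We do not revisit the separate fixed-gate theorem of that paper. Unlike the original proof of (1), ours has not been machine-checked.

## Appendix A. Initialization and feature movement

Fix $h$ and $D$. The bound (3) is trivial if $\Delta_0\ge1/2$, so until the end of its proof we assume $B\le12$ and $\Delta_0<1/2$. With $\gamma=\eta m=B/T$, this gives
$$m>5000n,\qquad\gamma\sqrt T<1/12.$$
Put $b_t=\sqrt m\,a_t$ and $\psi_t(z)=m^{-1/2}\operatorname{ReLU}(W_tz)$. Then
$$f_t(z)=\langle b_t,\psi_t(z)\rangle,\qquad b_{t+1}=b_t+\gamma g_t\psi_t(x_t),\qquad|g_t|\le1.\tag{4}$$
Let $\Xi=(W_0,x_0,\dots,x_{T-1},x)$. The vector $b_0\sim N(0,I_m)$ is independent of $\Xi$, and $\Xi$ determines
$$\psi=\psi_0,\qquad v_t=\psi(x_t),\qquad\omega_t=\gamma\|v_t\|^2/4.$$

**Lemma 3 (Feature norms)** *There is an event $\mathcal G$, determined by $\Xi$ and of probability at least $1-640/m$, on which*
$$\|\psi(x)\|\ge\frac12,\qquad\gamma\sum_{t<T}\|v_t\|\le9,\qquad\sum_{t<T}\omega_t\le\frac{27}{16},\qquad\max_{t<T}\omega_t\le\frac1{48}.$$

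**Proof** For fixed $z$, the number $\|\psi(z)\|^2$ is the average of $m$ independent copies of $\operatorname{ReLU}(Z)^2$ with $Z\sim N(0,1)$. It therefore has mean $1/2$ and variance $5/(4m)$. Let $\mathcal G$ be the event
$$\Big(\|\psi(x)\|^2-\frac12\Big)^2+\frac1T\sum_{t<T}\Big(\|v_t\|^2-\frac12\Big)^2\le\frac1{256}.$$
By Markov's inequality it fails with probability at most $640/m$.

On $\mathcal G$ we have $\|\psi(x)\|^2\ge7/16$ and $\|v_t\|^2\le1/2+\sqrt T/16\le\sqrt T$. By Cauchy–Schwarz, the average of $\|v_t\|^2$ is at most $9/16$, and that of $\|v_t\|$ is at most $3/4$. Now use $\gamma T\le12$ and $\gamma\sqrt T<1/12$. ∎

**Lemma 4 (Feature movement)** *Put $\delta=108n/m$. On $\mathcal G$, if $\|b_0\|\le2\sqrt m$, then for all $t\le T$ and $z\in X_n$,*
$$\|\psi_t(z)-\psi(z)\|\le\frac{\delta}{3\sqrt m},\qquad|f_t(z)-\langle b_t,\psi(z)\rangle|\le\delta.$$

**Proof** We prove the first bound together with $\|b_t\|\le3\sqrt m$ by induction on $t$. Their product gives the second bound.

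Since ReLU is 1-Lipschitz and $|\langle x_s,z\rangle|\le n$, step $s$ of (2) moves $\psi_s(z)$ by at most $\eta n\|a_s\|/\sqrt m=\gamma n\|b_s\|/m^2$. Suppose both claims hold for all $s<t$, so that in particular $\|\psi_s(x_s)\|\le\|v_s\|+1$. Then
$$\|\psi_t(z)-\psi(z)\|\le\frac{3Bn}{m^{3/2}}\le\frac{\delta}{3\sqrt m},$$
and by (4),
$$\|b_t\|\le2\sqrt m+\gamma\sum_{s<t}(\|v_s\|+1)\le2\sqrt m+21\le3\sqrt m.\qquad∎$$

## Appendix B. Paired runs and Gaussian reflection

**Lemma 5 (Turning angle)** *Let $H_0,\dots,H_{T-1}$ be symmetric matrices with $0\preceq H_t\preceq\omega_tI$, where $\omega_t\le1/48$ and $\sum_t\omega_t\le27/16$. Put $J_0=I$ and $J_{t+1}=(I-H_t)J_t$. Then $\langle J_tu,u\rangle>1/10$ for every unit vector $u$ and every $t\le T$.*

**Proof** Put $\lambda_t=\omega_t/(1-\omega_t)$, so that $\sum_t\lambda_t\le81/47<7/4$. Let $w\ne0$. Because $\|H_t-\frac{\omega_t}2I\|\le\omega_t/2$, the vector $(I-H_t)w$ lies in the ball with center $(1-\omega_t/2)w$ and radius $\omega_t\|w\|/2$. Its length is therefore at least $(1-\omega_t)\|w\|\ge e^{-\lambda_t}\|w\|$, and its angle with $w$ is at most
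$$\arcsin\frac{\omega_t}{2-\omega_t}=\arctan\frac{\omega_t}{2\sqrt{1-\omega_t}}\le\frac{\lambda_t}2.$$
The length factors multiply, and angles obey the triangle inequality. Hence
$$\langle J_tu,u\rangle\ge e^{-7/4}\cos(7/8)>\tfrac16\cdot\tfrac35=\tfrac1{10}.\qquad∎$$

Define the labeled feature sums and the offset
$$M_t=\gamma\sum_{s<t}y_sv_s,\qquad R=\frac1{|I_T|}\sum_{t\in I_T}\|M_t\|+\sum_{s<T}\omega_s\|M_s\|+9\delta.\tag{5}$$
On $\mathcal G$, put $u=h(x)\psi(x)/\|\psi(x)\|$. Both $R>0$ and $u$ are functions of $\Xi$ alone.

**Lemma 6 (One of two runs errs)** *Fix $\Xi$ in $\mathcal G$. Run (2) from two rescaled output vectors $b_0,b_0'$ of norm at most $2\sqrt m$ with*
$$b_0+b_0'=-10Ru.$$
*Then the two tail scores satisfy $h(x)F(x)+h(x)F'(x)<0$.*

**Proof** Primes refer to the second run. Put $d_t=b_t+b_t'$. By Lemma 4,
$$f_t(z)+f_t'(z)=\langle d_t,\psi(z)\rangle+\rho_t(z),\qquad|\rho_t(z)|\le2\delta.\tag{6}$$
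Since $y_t=\pm1$, we have $g_t=\frac12y_t-\frac12\tanh(f_t(x_t)/2)$, and likewise for $g_t'$. The function $s\mapsto\frac12\tanh(s/2)$ is odd and has derivative in $[0,1/4]$. The mean value theorem, applied between $f_t(x_t)$ and $-f_t'(x_t)$, gives $\alpha_t\in[0,1/4]$ with
$$g_t+g_t'=y_t-\alpha_t\big(f_t(x_t)+f_t'(x_t)\big).$$
Adding the two updates (4) and using (6), we obtain
$$d_{t+1}=(I-H_t)d_t+\gamma y_tv_t+\xi_t,\tag{7}$$
where $H_t=\gamma\alpha_tv_tv_t^\top$ and
$$\xi_t=\gamma\Big[g_t\big(\psi_t(x_t)-v_t\big)+g_t'\big(\psi_t'(x_t)-v_t\big)-\alpha_t\rho_t(x_t)v_t\Big].$$
Lemmas 3 and 4 give
$$\sum_{t<T}\|\xi_t\|\le\gamma\delta\sum_{t<T}\Big(\frac2{3\sqrt m}+\frac{\|v_t\|}2\Big)\le\delta\Big(\frac8{\sqrt m}+\frac92\Big)\le5\delta.$$

The matrices $H_t$ depend on both runs, but they always satisfy $0\preceq H_t\preceq\omega_tI$, so Lemma 5 applies to their products $J_t$. Put $r_t=d_t-J_td_0-M_t$. Then $r_0=0$, and (7) becomes
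$$r_{t+1}=(I-H_t)r_t-H_tM_t+\xi_t.$$
As $\|I-H_t\|\le1$, it follows that $\|r_t\|\le\sum_{s<T}\omega_s\|M_s\|+5\delta$ for all $t\le T$.

Now apply (6) at the test point. Using $\|\psi(x)\|\ge1/2$ and $d_0=-10Ru$,
$$\frac{h(x)\big(f_t(x)+f_t'(x)\big)}{\|\psi(x)\|}\le\langle d_t,u\rangle+4\delta\le-10R\langle J_tu,u\rangle+\Big(\|M_t\|+\sum_{s<T}\omega_s\|M_s\|+9\delta\Big).$$
The first term on the right is less than $-R$ by Lemma 5. The average of the second over $t\in I_T$ is $R$. So the average of the left side is negative. ∎

**Lemma 7 (Reflection)** *Let $u\in\mathbb R^m$ be a unit vector, let $R>0$, and write $b'=-10Ru-b$. If a Borel set $K$ never contains both $b$ and $b'$, its standard Gaussian measure is at most $1/2+2R$.*

**Proof** Let $P=\{b:\langle b,u\rangle\ge-5R\}$. If $b\notin P$, then $b'\in P$ and
$$\|b'\|^2-\|b\|^2=20R\,(5R+\langle b,u\rangle)<0.$$
Thus the isometry $b\mapsto b'$ sends $K\setminus P$ into $P\setminus K$, and it increases the Gaussian density at each of these points. The measure of $K$ is therefore at most that of $P$, which is at most $1/2+5R/\sqrt{2\pi}\le1/2+2R$. ∎

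## Appendix C. Proofs of the main theorems

**Proof of Theorem 1** Condition on $\Xi$ in $\mathcal G$. This fixes $R$ and $u$ and leaves $b_0$ standard Gaussian. By Lemma 6, the Borel set
$$K=\{b_0:\|b_0\|\le2\sqrt m,\ h(x)F(x)\ge0\}$$
satisfies the hypothesis of Lemma 7. Chebyshev's inequality gives $\Pr(\|b_0\|^2>4m)\le2m/(3m)^2\le1/m$. So the conditional probability of $h(x)F(x)<0$ is at least $1/2-2R-1/m$. Averaging over $\Xi$, and using the lower bound zero off $\mathcal G$, yields
$$\Pr[h(x)F(x)<0]\ge\frac12\Pr(\mathcal G)-2\,\mathbb ER-\frac1m\ge\frac12-2\,\mathbb ER-\frac{321}m.\tag{8}$$

It remains to bound $\mathbb ER$. The rows of $W_0$ have law $N(0,I_n/n)$, so $\mathbb E_{W_0}\langle\psi(z),\psi(z')\rangle=\langle\Phi(z),\Phi(z')\rangle$. By independence of the samples, $\mathbb E\langle y_sv_s,y_{s'}v_{s'}\rangle$ equals $A_D(h)^2$ for $s\ne s'$ and $1/2$ for $s=s'$. With $L=B(A_D(h)+T^{-1/2})$, we get
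$$\mathbb E\|M_t\|^2=\gamma^2\big(t(t-1)A_D(h)^2+t/2\big)\le L^2\qquad(t\le T).$$
Also $\mathbb E\|v_s\|^4=1/4+5/(4m)\le4/9$, so $\mathbb E\omega_s^2\le(\gamma/6)^2$. Applying Cauchy–Schwarz to each term of (5) gives
$$\mathbb ER\le L+\frac{T\gamma}6L+9\delta\le3L+\frac{972\,n}m.$$
Substitute this in (8). Since $2\cdot972+321\le2500$, the bound (3) follows. ∎

**Proof of Theorem 2** Theorem 1 gives $6BA_D(h)\ge\theta-\Delta_0\ge\theta/2$, so $A_D(h)\ge c$ for all $h\in\mathcal H$ and all $D$. In particular $c^2\le1/2$.

The margin and VC bounds follow by the standard argument, as in Mausberg (2026). Choose $D_h$ to minimize $A_D(h)$ over the compact set of marginals, and put $p_h=\mathbb E_{z\sim D_h}h(z)\Phi(z)$. This is the point of least norm in the convex hull of the vectors $h(z)\Phi(z)$, so
$$h(z)\langle p_h,\Phi(z)\rangle\ge\|p_h\|^2\ge c^2\qquad(z\in X_n).\tag{9}$$
Hence $u_h=p_h/\|p_h\|$ has margin at least $\|p_h\|\ge c$. If $z_1,\dots,z_k$ are shattered, the margin gives $kc\le\|\sum_i\sigma_i\Phi(z_i)\|$ for every sign vector $\sigma$. Squaring and averaging over $\sigma$ gives $k^2c^2\le k/2$, that is, $k\le72B^2/\theta^2$.

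For the dimension bound, write $\chi_U(z)=\prod_{i\in U}z_i$. The Gaussian law is invariant under coordinate sign changes, so $\langle\Phi(z),\Phi(z')\rangle$ depends only on $z\odot z'$. Its Fourier expansion is
$$2\langle\Phi(z),\Phi(z')\rangle=\sum_{U\subseteq[n]}\pi_U\,\chi_U(z\odot z'),\qquad\pi_U=2\big\|\mathbb E_{z\sim\operatorname{Unif}(X_n)}\chi_U(z)\Phi(z)\big\|^2.$$
Taking $z=z'$ shows that $\pi$ is a probability distribution. Let $d=\lceil(n+1)/(2c^4)\rceil\le(n+1)/c^4$. Draw $U_1,\dots,U_d$ independently from $\pi$, and put $\phi(z)=(\chi_{U_i}(z))_{i\le d}$.

By the inequality of Hoeffding (1963), an average of $d$ independent $\pm1$-valued variables differs from its mean by $\tau$ or more with probability at most $2e^{-d\tau^2/2}$. Apply it with $\tau=2c^2$ to each of the $2^n$ values of $z\odot z'$. Since $2^{n+1}e^{-2dc^4}<1$, some choice of the sets $U_i$ satisfies
$$\big|d^{-1}\langle\phi(z),\phi(z')\rangle-2\langle\Phi(z),\Phi(z')\rangle\big|<2c^2\qquad(z,z'\in X_n).$$
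This choice depends only on $n$ and $c$. For $w_h=d^{-1}\mathbb E_{z'\sim D_h}h(z')\phi(z')$, the bound (9) now gives
$$h(z)\langle w_h,\phi(z)\rangle>2h(z)\langle p_h,\Phi(z)\rangle-2c^2\ge0\qquad(z\in X_n).$$
Therefore $\operatorname{dc}(\mathcal H)\le d\le(12B/\theta)^4(n+1)$. ∎
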